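# Sharp limits for approximate and intermittent species sampling rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hansen and Pitman showed that an infinite exchangeable sequence whose new values are always drawn from a fixed diffuse law is a species sampling sequence. We determine how far their hypothesis can be relaxed. If every prediction is allowed an expected total variation error $e^{-L}$, then for large $L$ the first $cL\log L$ terms remain close in law to species sampling, and an example shows that the order $L\log L$ cannot be improved. For a fixed number $N$ of terms, the best constant of stability is $(3^N-1)/2$. An exact rule at a set of positive times forces the rule at all positive times if and only if the reciprocals of those times have infinite sum. The method also shows that the law of an infinite exchangeable partition on $n$ points determines its law on $cn\log n$ points up to a vanishing total variation error. This order too is optimal.

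*Keywords:* Exchangeable partition; Prediction rule; Species sampling; Stability; Müntz's theorem

## 1. Introduction

Let $(X_n)$ be an infinite exchangeable sequence in a standard Borel space $S$, and fix a diffuse probability measure $\nu$ on $S$. Hansen and Pitman (2000) considered the prediction rule

$$\mathbb P(X_{n+1}\in\cdot\mid X_1,\dots,X_n)=\sum_{i=1}^n r_{i,n}1(X_i\in\cdot)+q_n\nu(\cdot),\tag{1}$$

with arbitrary non-negative measurable weights depending on $X_1,\dots,X_n$. They proved that if (1) holds for all $n\ge0$, then $(X_n)$ is a *species sampling sequence* in the sense of Pitman (1996). That is, its distinct values, or *tags*, are i.i.d. $(\nu)$ and independent of the partition $\Pi$ of the positive integers that it generates. This paper asks what is left of that conclusion when (1) holds only approximately, or only at some times.

Write $\|\cdot\|$ for half the total variation norm. Let $\delta_n$ be the least expected distance, in this norm, between the left side of (1) and a probability measure of the form on the right. Thus $\delta_n=0$ exactly when a rule (1) holds at time $n$. Let $(X_n^\circ)$ be obtained by giving the classes of $\Pi$ fresh i.i.d. $(\nu)$ tags. Let $Q_N$ and $Q_N^\circ$ be the laws of the first $N$ terms of the two sequences, and put

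$$D_N:=\|Q_N-Q_N^\circ\|.$$

Retagging is a Markov kernel which fixes every species sampling law with base measure $\nu$. So $D_N$ is within a factor of two of the distance from $Q_N$ to the set of those laws. The Hansen–Pitman theorem says that if all the $\delta_n$ vanish, so do all the $D_N$. Our main result is the following.

**Theorem 1.** (i) *There are absolute constants $c>0$ and $L_0$ such that, if $L\ge L_0$ and $\delta_n\le e^{-L}$ for all $n\ge0$, then*

$$D_N\le\exp(-L^{1/7})\qquad\text{for all }N\le cL\log L.$$

(ii) *For each $\eta>0$ there is a constant $C_\eta$ such that, for all sufficiently large $L$, some exchangeable sequence has $\delta_n\le e^{-L}$ for all $n\ge0$, and*

$$D_N\ge1-\eta\qquad\text{for all }N\ge C_\eta L\log L.$$

Following the errors through the induction of Hansen and Pitman gives only a range of order $L$. This is so even though the resulting inequality is optimal for each fixed $N$. Here and below, a *two-parameter partition* is the partition of Pitman (1995) with parameters $0\le\alpha<1$ and $\theta>-\alpha$.

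**Theorem 2.** *For every exchangeable sequence and every $N\ge1$,*

$$D_N\le\frac{3^N-1}{2}\max_{0\le n<N}\delta_n.\tag{2}$$

*For no $N$ can the constant be reduced, even if the maximum is replaced by $\sup_{n\ge0}\delta_n$ and $\Pi$ is required to be a given two-parameter partition.*

The times at which an exact rule can hold are described completely by the next theorem.

**Theorem 3.** *A set $A$ of positive integers equals $\{n\ge1:\delta_n=0\}$ for some exchangeable sequence if and only if either $A$ contains every positive integer or $\sum_{n\in A}1/n<\infty$. In the second case the sequence can be chosen so that $X_1$ has law $\nu$ and $\Pi$ is any given two-parameter partition.*

**Example.** Suppose $X_1$ has law $\nu$. If (1) holds whenever $n$ is prime, then $(X_n)$ is a species sampling sequence. If (1) holds whenever $n$ is a square, it need not be, even when $\Pi$ follows the Ewens sampling formula.

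The proof of Theorem 1 also yields a result about partitions alone. Let $\Pi_n$ denote the restriction of $\Pi$ to $\{1,\dots,n\}$, and write $\mathcal L$ for law.

**Theorem 4.** *There is an absolute constant $C$ such that, if $\Pi$ and $\Pi'$ are exchangeable partitions of the positive integers with $\mathcal L(\Pi_n)=\mathcal L(\Pi'_n)$, then*

$$\|\mathcal L(\Pi_N)-\mathcal L(\Pi'_N)\|\le\exp\big(C\sqrt N-ne^{-CN/n}\big)\qquad(N\ge n).\tag{3}$$

*In particular, as $n\to\infty$ the distance tends to $0$ uniformly for $N\le(4C)^{-1}n\log n$. There are such pairs, depending on $n$, for which it tends to $1$ for $N\ge2n\log n$.*

So the first $n$ prediction rules of a species sampling model essentially fix the law of a sample that is longer by a factor of order $\log n$.

Work on predictive characterizations since Hansen and Pitman includes Lee et al. (2013) and Sariev and Savov (2023); see Fortini and Petrone (2024) for a survey. Those characterizations concern exact rules at all times. We know of no earlier bound on $D_N$ in terms of the $\delta_n$. A reciprocal sum condition also occurs in the work of Newman (2026) on rigidity of exchangeable sequences.

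The range $n\log n$ is familiar from Orlitsky et al. (2016) and Valiant and Valiant (2016), who estimate the number of unseen species from one sample of size $n$. Theorem 4 starts from the law of the sample, and controls the whole law of the larger partition. Its closest analogue is a theorem of Bogdanov et al. (2019) for symmetric binary strings, where agreement on $n$ coordinates gives approximate agreement on order $n^2/\log n$ coordinates of a sufficiently long string.

Our argument passes through product tests, which were studied under bounded independence by Haramaty et al. (2018). The construction in Lemma 6 was suggested by the methods of Sherstov (2013) and Belovs and Jeffery (2025) for reducing many errors at once without a logarithmic loss. None of these results is used in the proofs. The examples for Theorems 1 and 4 adapt the standard device of sharing a secret as a modular sum.

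## 2. Proof of Theorem 2

Let $\kappa$ be the restriction of the left side of (1) to the complement of $\{X_1,\dots,X_n\}$. The mass common to that conditional law and a proposed rule is at most

$$\min(1-\kappa(S),\,1-q_n)+(\kappa\wedge q_n\nu)(S).$$

The second term is non-decreasing and 1-Lipschitz in $q_n$. So the bound is greatest at $q_n=\kappa(S)$, where it is attained by giving the old values their true probabilities. Hence

$$\delta_n=\mathbb E\|\kappa-\kappa(S)\nu\|.\tag{4}$$

For $r\ge0$ and $m\ge1$, let $\sigma_{r,m}$ be the law of $(X_1,\dots,X_{r+1})$ restricted to the event

$$X_{r+1}=\dots=X_{r+m}\notin\{X_1,\dots,X_r\}.$$

Put $e_{r,m}=\|\sigma_{r,m}-\sigma_{r,m}(\cdot\times S)\otimes\nu\|$. By (4), $e_{r,1}=\delta_r$.

As in the induction of Hansen and Pitman, split this event according to whether one further observation equals $X_{r+1}$. By exchangeability, $\sigma_{r,m}$ is the sum of $\sigma_{r,m+1}$ and the measure obtained from $\sigma_{r+1,m}$ by integrating out coordinate $r+1$. Therefore $e_{r,m+1}\le e_{r,m}+e_{r+1,m}$, and

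$$e_{r,m}\le2^{m-1}\max_{n<r+m}\delta_n.$$

For $B\subseteq\{1,\dots,N\}$ of size $m\ge1$, let $R_B$ be the Markov kernel which gives $B$ a fresh tag if $B$ is a class, and otherwise does nothing. It preserves the partition almost surely, and $\|Q_N-Q_NR_B\|=e_{N-m,m}$. Markov kernels contract total variation. By telescoping, retagging all classes of size at most $b$ changes $Q_N$ by at most

$$\sum_{m=1}^b\binom Nm2^{m-1}\max_{n<N}\delta_n.\tag{5}$$

Taking $b=N$ proves (2).

For sharpness we make the following construction. In a two-parameter partition, the frequency $P$ of the class containing 1 has the beta$(1-\alpha,\theta+\alpha)$ law, and is independent of the other frequencies divided by $1-P$ (Pitman, 1995). Let $f$ be the density of $1-P$.

Take a bounded real function $w$ supported on a compact subinterval of $(0,1/2)$, and choose $\varepsilon>0$ with $\varepsilon|w|\le f$. Take disjoint sets $E,E'$, each of $\nu$-measure $u\in(0,1/2)$, and put $h=1_E-1_{E'}$. Given the partition, tag its classes independently, a class of frequency $p$ receiving a tag with density

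$$1+\varepsilon\,(w/f)(1-p)\,h$$

relative to $\nu$. The resulting sequence is exchangeable.

At most one class has frequency above $1/2$. So on $\{\Pi_N=\pi\}$ the tags $(x_B)_{B\in\pi}$ have density

$$\mathbb P(\Pi_N=\pi)+\sum_{B\in\pi}c(\pi,B)h(x_B)$$

relative to the product of copies of $\nu$, where for $\#B=m$

$$c(\pi,B)=\varepsilon\,p'(\pi\setminus\{B\})\int(1-y)^{m-1}y^{N-m}w(y)\,dy.$$

Here $p'$ is the law of the partition of the complement of $B$ generated by the normalized remaining frequencies. Taking $N=n+1$ and $B=\{n+1\}$ gives

$$\delta_n=\varepsilon u|m_n|,\qquad m_n:=\int y^nw(y)\,dy.\tag{6}$$

Integrating only over configurations with exactly one tag in $E\cup E'$ gives

$$D_N\ge\varepsilon u(1-2u)^{N-1}\sum_{m=1}^N\binom Nm\left|\int(1-y)^{m-1}y^{N-m}w(y)\,dy\right|.\tag{7}$$

Choose bounded functions $w_0,\dots,w_{N-1}$ supported on $[1/2,1]$ with $\int y^nw_i(y)\,dy=1(n=i)$ for $n<N$. Put

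$$w(y)=\sum_{i<N}(-1)^iv^{-i-1}w_i(y/v),\qquad 0<v<1/2.$$

Then $m_n=(-1)^n$ for $n<N$. For $v$ small, $|m_n|\le v\sum_i\int|w_i|\le1$ for all $n\ge N$. So $\sup_n\delta_n=\varepsilon u$, and the integral in (7) has modulus $2^{m-1}$. Thus

$$D_N\ge(1-2u)^{N-1}\,\frac{3^N-1}{2}\,\sup_n\delta_n,$$

and we let $u\to0$. $\square$

## 3. Proof of Theorem 3

Suppose $\delta_n=0$ for $n\in A$, where $\sum_{n\in A}1/n=\infty$. Let $F$ be the directing measure of $(X_n)$. Fix $r\ge1$ and bounded measurable functions $G$ on $S^r$ and $h$ on $S$, with $\int h\,d\nu=0$. Put $Y=1-F\{X_{r+1}\}$ and

$$\Phi(\zeta)=\mathbb E\big[G(X_1,\dots,X_r)h(X_{r+1})Y^\zeta;\ X_{r+1}\notin\{X_1,\dots,X_r\}\big].$$

On the indicated event $Y>0$ almost surely. So $\Phi$ is bounded and continuous for $\operatorname{Re}\zeta\ge0$, and holomorphic for $\operatorname{Re}\zeta>0$. By exchangeability, for $n>r$,

$$\Phi(n-r)=\mathbb E\big[G(X_1,\dots,X_r)h(X_{n+1});\ X_{n+1}\notin\{X_1,\dots,X_n\}\big],$$

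which vanishes for $n\in A$. These zeros violate the Blaschke condition, so $\Phi\equiv0$. Since $\Phi(0)=0$ for all $G$ and $h$, we have $\delta_r=0$. The case where $A$ contains every positive integer is realized by any species sampling sequence with base measure $\nu$.

Now suppose $\sum_{n\in A}1/n<\infty$. By Müntz's theorem for an interval, the powers $y^n$, $n\in A\cup\{0\}$, do not span a dense subspace of $L^1[1/8,1/4]$ (Luxemburg and Korevaar, 1971). So there is a bounded real $w\ne0$ on this interval whose transform $\Psi(\zeta)=\int y^\zeta w(y)\,dy$ vanishes on $A\cup\{0\}$. This transform is entire and not identically zero.

If $\Psi(j)=0$ for a positive integer $j\notin A$, replace $w$ on the interval by

$$y^{-j-1}\int_{1/8}^yv^jw(v)\,dv.$$

Integration by parts shows that this replaces $\Psi(\zeta)$ by $-\Psi(\zeta)/(\zeta-j)$. After finitely many such steps and a rescaling, we obtain a function $w_j$ with $|w_j|\le1$ whose transform vanishes on $A\cup\{0\}$ but not at $j$.

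Let the $U_j$ be independent and uniform on $[0,1]$. Almost surely, the moments $m_n$ of $\sum_{j\notin A}2^{-j}U_jw_j$ vanish exactly for $n\in A\cup\{0\}$. Use one such function in the construction of Section 2, and apply (6). $\square$

## 4. Proofs of Theorems 1 and 4

We begin with the examples. Fix $q\ge2$, and let $d_1,\dots,d_k$ be independent and uniform on $\{1,\dots,q\}$. Form a population of $k$ groups of equal mass, with group $i$ divided into $d_i$ species of equal mass. Let $T=\sum_id_i$ be the number of species.

A sample of size less than $2k$ visits some group $i$ at most once. Given the groups visited, its partition does not depend on $d_i$. Hence *the partition generated by fewer than $2k$ observations is independent of $T$ modulo $q$.*

For the last assertion of Theorem 4, take $q=2$ and $k=\lfloor n/2\rfloor+1$, and condition $T$ to be even or odd. The two laws agree on $n$ points. When $N\ge2n\log n$, the chance of missing a species is at most $2ke^{-N/(2k)}\to0$. So the parity of the number of classes separates the two laws.

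For Theorem 1(ii), take $q\ge2$ with $1/q<\eta$, and $k=\lceil L\rceil$. Give the population above total mass $1/2$ and i.i.d. $(\nu)$ tags. Divide $S$ into sets $S_0,\dots,S_{q-1}$ of equal $\nu$-measure. Add one species of mass $1/2$, with tag $U$ drawn from $\nu(\cdot\mid S_{T\bmod q})$, and let $(X_n)$ be a sample from the result.

A new value other than $U$ has law $\nu$ and is independent of the past. So only the event that $U$ first appears at time $n+1$ contributes to $\delta_n$. For $n<2k$, on this event $U$ also has law $\nu$ and is independent of the past, so $\delta_n=0$. For $n\ge2k$ we have $\delta_n\le2^{-n-1}\le e^{-L}$.

Consider the event that the most frequent value among $N$ observations lies in $S_r$, where $r+1$ is congruent modulo $q$ to the number of distinct values. Ties are broken by order of appearance. Under $Q_N^\circ$ this event has probability $1/q$. Under $Q_N$ its probability tends to 1 when $N\ge3qk\log k$, because the chance of missing a small species is at most $qk\cdot k^{-3/2}$. This proves Theorem 1(ii).

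Both upper bounds come from one lemma. Given integers $s\ge0$ and $N\ge1$, put

$$z=(X_1,\dots,X_s),\qquad Y=(X_{s+1},\dots,X_{s+N}).$$

Let $W$ record $z$, the multiplicity in $Y$ of each entry of $z$, and the unordered list of multiplicities of the other values in $Y$.

**Lemma 5.** *There is an absolute constant $C$ with the following property. Suppose $d>0$, and two exchangeable sequences satisfy*

$$2\|Q_{s+n}-Q'_{s+n}\|\le3^ne^{-d}\qquad(n\ge0).\tag{8}$$

*Then for $N\ge d$ their statistics $W$ and $W'$ satisfy*

$$\|\mathcal L(W)-\mathcal L(W')\|\le(N+1)^s\exp\big(C\sqrt N-de^{-CN/d}\big).$$

To deduce (3), give both partitions i.i.d. $(\nu)$ tags, and take $s=0$ and $d=n$. The two laws agree up to length $n$, and (8) is trivial at greater lengths. An exchangeable partition of $N$ points is uniform given its class sizes, so (3) follows. For $n\le N\le(4C)^{-1}n\log n$, the subtracted term in (3) is at least $n^{3/4}$. This proves Theorem 4.

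For Theorem 1(i), $D_N$ is non-decreasing, so it suffices to take $N=\lfloor cL\log L\rfloor$ with $c=1/(8C)$. Put

$$s=\lceil N^{1/2}\rceil,\qquad b=\lceil N^{2/3}\rceil,\qquad d=L/2.$$

For large $L$, (2) shows that $(X_n)$ and $(X_n^\circ)$ satisfy (8). Lemma 5 then gives

$$\|\mathcal L(W)-\mathcal L(W^\circ)\|\le\exp(-L^{3/4}/4).$$

Let $Y^*$ be $Y$ with its classes of size at most $b$ retagged. By (5), the law of $Y^*$ is within $b(2N)^be^{-L}\le e^{-L/2}$ of $Q_N$. For the sequence $(X_n^\circ)$ this operation leaves the law unchanged.

Let $Y^{**}$ be obtained from $Y^*$ by also retagging the larger classes whose values do not occur in $z$. Given $W$, the vector $Y^{**}$ is a uniformly random arrangement of known tags and fresh tags, with known multiplicities. So its conditional law given $W$ is the same for both sequences.

Finally, condition on the multiset of the first $s+N$ observations. A value of multiplicity above $b$ avoids the first $s$ places with probability at most $(N/(N+s))^b$. So for either sequence

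$$\mathbb P(Y^{**}\ne Y^*)\le(N+s)\exp(-N^{1/6}/2).$$

Adding the errors gives $D_N\le\exp(-L^{1/7})$ for large $L$. $\square$

## 5. Proof of Lemma 5

In this section $c$ and $C$ denote positive absolute constants which may change from line to line. For a bounded complex sequence $(a_j)_{j\ge0}$, define its *Poisson transform*

$$g(\lambda)=e^{-\lambda}\sum_{j\ge0}a_j\frac{\lambda^j}{j!}.$$

For $\lambda\ge0$ this is $\mathbb Ea_Z$, with $Z$ Poisson of mean $\lambda$.

Probabilities of values of $W$ are Fourier coefficients of products of such transforms. We deform each factor analytically into one that is smooth enough to be controlled by (8), while keeping its modulus nearly bounded by 1 on two rays. Let

$$\Sigma=\{t\in\mathbb C:0<|t|\le1,\ |\arg t|\le\pi/4\}.$$

**Lemma 6.** *There are absolute constants $C_0,K_0\ge1$ such that the following holds for $K\ge K_0$ and $\tau=e^{-40K}$. Suppose $a_0=1$, $|a_j|\le1$ for all $j$, and $|a_j-1|\le2\tau$ for $j\le64K$. Then there is a continuous function $H$ on $\Sigma\times\mathbb C$, holomorphic in $t$ inside $\Sigma$, even and entire in $x$, and bounded on $\Sigma\times\mathbb R$, such that*

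$$H(t,0)=1,\qquad H(\tau,x)=g(Kx^2),$$

$$|H(t,x)|\le\exp\big(C_0(\tau^2+|t|^4)x^2\big)\qquad(|\arg t|=\pi/4,\ x\in\mathbb R),\tag{9}$$

$$|H(t,x)|\le\exp(C_0|x|^2)\qquad(|t|=1,\ x\in\mathbb C).\tag{10}$$

**Proof.** Put $\gamma(x)=g(Kx^2)$. Throughout, $K$ is sufficiently large.

*Step 1: the local smoothness of $\gamma$.* Since $|g(\lambda)|\le e^{|\lambda|-\operatorname{Re}\lambda}$, we have $|\gamma(x+iy)|\le e^{2Ky^2}$. Cauchy's estimate gives

$$\sup_{\mathbb R}|\gamma^{(j)}|\le j!\,(4eK/j)^{j/2}\qquad(j\ge1).\tag{11}$$

Let $\Gamma$ be the set of real $x$ with $\max_{1\le j\le10}|\gamma^{(j)}(x)|\ge1$, and put

$$\rho(x)=\min\{1,\ K^{-1/2}+\operatorname{dist}(x,\Gamma)\},$$

with $\rho=1$ if $\Gamma$ is empty. This function is even and 1-Lipschitz. By (11), $|\gamma^{(j)}|\le C\rho^{-j}$ on $\mathbb R$ for $0\le j\le10$.

For complex $|x|\le4$, split the series for $g-1$ at $j=64K$. This gives

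$$|\gamma(x)-1|\le2\tau e^{32K}+2e^{16K}e^{-64K}e^{16eK}\le4e^{-4K}.$$

By Cauchy's estimate $\Gamma$ misses $[-3,3]$, so $\rho=1$ on $[-2,2]$.

We claim that, for real $x$,

$$\rho(x)<1\quad\Longrightarrow\quad|\gamma(x)|\le1-\tau.\tag{12}$$

Suppose instead that $\rho(x)<1$ and $|\gamma(x)|>1-\tau$. Then $|x|>2$, and for $\lambda=Kx^2$ we have $\mathbb E|a_Z-g(\lambda)|^2\le2\tau$. For complex $\lambda'$, the Cauchy–Schwarz inequality gives

$$|g(\lambda')-g(\lambda)|=\big|\mathbb E[(a_Z-g(\lambda))e^{\lambda-\lambda'}(\lambda'/\lambda)^Z]\big|\le\sqrt{2\tau}\,\exp\frac{|\lambda'-\lambda|^2}{2\lambda}.$$

If $\lambda'=Kx'^2$ with $|x'-x|\le2$, then $|\lambda'-\lambda|^2/\lambda\le36K$. Hence $|\gamma(x')-\gamma(x)|\le\sqrt2e^{-2K}$. By Cauchy's estimate $\Gamma$ misses $[x-1,x+1]$, contradicting $\rho(x)<1$.

Fix a smooth even function $\chi\ge0$, supported on $[-1/2,1/2]$ and equal to 1 on $[-1/4,1/4]$. Put

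$$V(x)=\int\rho(y)^{-5}\chi\Big(\frac{x-y}{\rho(y)}\Big)\,dy.$$

Where the integrand is non-zero, $\rho(y)/2\le\rho(x)\le3\rho(y)/2$. Also $\chi=1$ in the integrand when $|y-x|\le\rho(x)/5$. Thus $V$ is smooth, even and constant on $[-3/2,3/2]$, with

$$c_1\rho^{-4}\le V\le C\rho^{-4},\qquad|V^{(j)}|\le C\rho^{-j}V\quad(j\le10),\tag{13}$$

for an absolute $c_1>0$.

*Step 2: smoothing.* For $\operatorname{Re}t>0$ define

$$P_tf(x)=(\pi t)^{-1/2}\int e^{-(x-y)^2/t}f(y)\,dy,\qquad T_t=I-(I-P_t)^4.$$

Then $T_t=4P_t-6P_{2t}+4P_{3t}-P_{4t}$. For $t\in\Sigma$ its convolution kernel $k_t$ satisfies

$$|k_t(y)|+|t|\,|k_t''(y)|\le C|t|^{-1/2}e^{-y^2/(6|t|)}.\tag{14}$$

Since $I-P_t$ lowers the degree of a polynomial by two, $T_t$ fixes polynomials of degree at most 7.

Suppose $|f^{(j)}|\le C\rho^{-j}$ on $\mathbb R$ for $0\le j\le10$. Its Taylor polynomial of degree $j-1$ at $x$ then differs from $f(y)$ by at most $C|y-x|^j\rho(x)^{-j}$ for every real $y$. For $|y-x|\le\rho(x)/2$ this is Taylor's theorem, and otherwise it follows from the boundedness of $f$. Taking $j=8$ and $j=10$, and using (14), gives

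$$|T_tf-f|\le C|t|^4\rho^{-8},\qquad|(T_tf-f)''|\le C|t|^4\rho^{-10}.\tag{15}$$

By (11), $\sup_{\mathbb R}|\gamma^{(2n)}|/n!\le(4eK)^n$. So the series

$$P_v\gamma=\sum_{n\ge0}(v/4)^n\gamma^{(2n)}/n!$$

converges uniformly on $\mathbb R$ for $|v|<1/(eK)$, and agrees with the previous definition for small $v>0$. Analytic continuation in $v$ gives $P_\tau P_{-\tau}\gamma=\gamma$. Set

$$\xi=(P_{-\tau}-4I+6P_\tau-4P_{2\tau}+P_{3\tau})\gamma.$$

The terms with $n\le3$ cancel in this fourth difference. Therefore

$$P_\tau\xi=\gamma-T_\tau\gamma,\qquad\sup_{\mathbb R}(|\xi|+|\xi''|)\le CK^5\tau^4\le\tau^2.\tag{16}$$

*Step 3: damping.* For a constant $A\ge1$ to be chosen, put

$$\zeta=A(t^2-\tau^2),\qquad f_t=\frac{\gamma}{1+\zeta V},\qquad\beta=A\tau^2V.$$

In this step the constants do not depend on $A$, although the lower bound on $K$ may. Since $V\le CK^2$, we have $\beta\le\tau$. So for $t\in\Sigma$ we have $\operatorname{Re}(1+\zeta V)\ge1/2$ and $|\zeta V/(1+\zeta V)|\le3$. By (13), $|f_t^{(j)}|\le C\rho^{-j}$ for $0\le j\le10$, and (15) applies.

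Now let $|\arg t|=\pi/4$, so that $1+\zeta V=1-\beta\pm iA|t|^2V$. Everywhere on $\mathbb R$,

$$|\gamma|/(1-\beta)\le1+CA\tau^2.$$

Where $\rho=1$ this follows from (13), and elsewhere from (12). Fix a real $x$ and put $u=|t|^2\rho(x)^{-4}$. Then (15) gives

$$|T_tf_t(x)|\le CA\tau^2+\big(1+(c_1Au)^2\big)^{-1/2}+C_1u^2.\tag{17}$$

Also $|f_t(y)|\le(\rho(x)+|y-x|)^4/(c_1A|t|^2)$, so (14) gives

$$|T_tf_t(x)|\le C_2(1+1/u)/A.\tag{18}$$

Define $u_0$ by $C_1u_0^2=1/4$, and fix $A$ so that $c_1^2A^2\ge4C_1$ and $A\ge C_2(1+1/u_0)$. For $u\ge u_0$, the right side of (18) is at most 1. For $u<u_0$, the last two terms of (17) sum to at most 1. Indeed, if $c_1Au\le1$, use $(1+v^2)^{-1/2}\le1-v^2/4$ for $0\le v\le1$. Otherwise use $2^{-1/2}+1/4<1$. Thus on both rays

$$\sup_{\mathbb R}|T_tf_t|\le1+CA\tau^2.\tag{19}$$

*Step 4: normalization.* From now on $A$ is an absolute constant. Define

$$H_0(t,\cdot)=(1+\zeta V(0))\,T_tf_t+P_t\xi,\qquad H(t,x)=H_0(t,x)-H_0(t,0)+1.$$

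The stated regularity and boundedness follow from the Gaussian integrals. At $t=\tau$ we have $\zeta=0$, and (16) gives $H_0=H=\gamma$.

On the rays, $|1+\zeta V(0)|\le1+C|t|^4$. So (16) and (19) give, for real $x$,

$$|H_0(t,x)|\le1+C(\tau^2+|t|^4).$$

Put $E=H_0(t,\cdot)-\gamma$. The function $(1+\zeta V(0))f_t$ equals $\gamma$ on $[-3/2,3/2]$. Hence (15) and (16) give

$$|E|+|E''|\le C(\tau^2+|t|^4)\quad\text{on }[-1,1].$$

For $|x|\ge1$, (9) follows from $H=H_0-E(0)$. For $|x|\le1$, it follows from $H=\gamma+E-E(0)$, because $E$ is even and $|\gamma|\le1$.

Finally let $|t|=1$. The functions $f_t$ and $\xi$ are bounded by $C$ on $\mathbb R$, so the Gaussian integrals give $|H(t,x)|\le Ce^{C|x|^2}$ on $\mathbb C$. As $H$ is even and $H(t,0)=1$, Schwarz's lemma gives $|H-1|\le C|x|^2$ for $|x|\le1$. These two bounds imply (10). $\square$

For $z\in S^s$ and $x\in S$, let $l(z,x)$ be the least $l$ with $z_l=x$, or 0 if there is none.

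**Lemma 7.** *Let $M$ be finite. Let $\mu$ be a signed measure of total variation at most 2 on pairs $(z,F)$, where $z\in S^s$ and $F$ is a probability measure supported on at most $M$ points. Suppose that, for all $n\ge0$ and all measurable complex $\varphi$ with $|\varphi|\le1$,*

$$\left|\iint\varphi(z,y)\,F^{\otimes n}(dy)\,d\mu\right|\le3^ne^{-d}.\tag{20}$$

*For $0\le l\le s$, let $g_l$ be the Poisson transform of a sequence $(a_{l,j})_{j\ge0}$ with $a_{l,0}=1$ and $|a_{l,j}|=1$. Then for $N\ge d>0$,*

$$\left|\int\prod_xg_{l(z,x)}(NF\{x\})\,d\mu\right|\le2\exp(-de^{-CN/d}).\tag{21}$$

**Proof.** Put $k=c_0d$ and $K=N/k$, where $c_0\le1/(20C_0)$ is a sufficiently small absolute constant. Then $K\ge1/c_0$ is as large as we need. Put $\tau=e^{-40K}$.

First assume that $|a_{l,j}-1|\le2\tau$ for all $l$ and all $j\le64K$. Take $H_l$ from Lemma 6 and set

$$\Delta(t)=\int\prod_xH_{l(z,x)}\big(t,\sqrt{kF\{x\}}\big)\,d\mu.$$

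This function is bounded and continuous on $\Sigma$ and holomorphic inside it, and $\Delta(\tau)$ is the integral in (21). On the rays, (9) gives

$$|\Delta(t)|\le2\exp\big(C_0k(\tau^2+|t|^4)\big).$$

For $|t|=1$, write $H_l(t,\sqrt\lambda)=\sum_jh_{l,j}\lambda^j/j!$. By (10) and Cauchy's estimate, $|h_{l,j}|\le(eC_0)^j$, and $h_{l,0}=1$. The product defining $\Delta$ equals

$$\sum_{n\ge0}\frac{k^n}{n!}\int\prod_xh_{l(z,x),\,n_x(y)}\,F^{\otimes n}(dy),$$

where $n_x(y)$ is the multiplicity of $x$ in $y$. The $n$th integrand is bounded by $(eC_0)^n$. So (20) gives $|\Delta(t)|\le\exp(-d+3eC_0k)$ on the arc $|t|=1$.

It follows that $\log|\Delta|$ is bounded on the rays and the arc by the harmonic function

$$\log2+C_0k(\tau^2-\operatorname{Re}t^4)-\tfrac d2\operatorname{Re}t^2.$$

The maximum principle applies, the point $0$ being harmless since $\Delta$ is bounded. It yields

$$|\Delta(\tau)|\le2\exp(-d\tau^2/4).\tag{22}$$

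We now remove the extra assumption. Suppress $l$, and write $a_j=e^{i\theta_j}$ with $|\theta_j|\le\pi$. For $j\le64K$ define

$$a_j(w)=\begin{cases}\exp\big(i\theta_j(1+w)/2\big)&\text{if }\theta_j\ge0,\\ \exp\big(i\theta_j(1+1/w)/2\big)&\text{if }\theta_j<0,\end{cases}$$

and leave the other $a_j$ unchanged. Let $g_w$ be the resulting transform. Let $\Delta_1(w)$ be the integral in (21) with this change made for every $l$.

We must bound $\Delta_1(1)$. On the interval $J=[-1-\tau,-1]$ the extra assumption holds, so $|\Delta_1|$ obeys the bound (22) there. In the upper half-plane $|a_j(w)|\le1$, so $|\Delta_1|\le2$.

Put $\eta=e^{-700K}$. For $|w-1|\le\eta$ we have $|a_j(w)-a_j|\le C\eta|a_j-1|$. Hence for $\lambda\ge0$,

$$|g_w(\lambda)|\le|g(\lambda)|+C\eta\,\mathbb E\big[|a_Z-1|;\ 1\le Z\le64K\big].\tag{23}$$

If $Z'$ is an independent copy of $Z$, then

$$1-|g(\lambda)|\ge\tfrac14\mathbb E|a_Z-a_{Z'}|^2\ge\tfrac14e^{-\lambda}\mathbb E|a_Z-1|^2.$$

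Using $C\eta v\le\frac14e^{-\lambda}v^2+C^2\eta^2e^\lambda$ in (23) therefore gives $|g_w(\lambda)|\le1+C^2\eta^2e^\lambda\lambda$. For $\lambda\le500K$ this is at most $1+C^2\eta\tau^5\lambda$. For $\lambda>500K$, use instead (23) and

$$\mathbb P(Z\le64K)\le2^{64K}e^{-\lambda/2}\le\tau^5.$$

In both cases $|g_w(\lambda)|\le\exp(\eta\tau^4\lambda)$.

So $\Delta_1$ is holomorphic and bounded by $2\exp(\eta\tau^4N)$ on the union $\Omega$ of the upper half-plane and the disc $|w-1|<\eta$.

The harmonic measure of $J$ in $\Omega$, seen from 1, is at least $c\eta\tau$. Indeed, Brownian motion from 1 leaves the disc at height at least $\eta/2$ with probability $1/3$. From there it first meets the real axis in $J$ with probability at least $c\eta\tau$, by the Poisson kernel of the half-plane.

The two-constants theorem (Ransford, 1995, Section 4.3) and $N\le Kd$ now give

$$\log\frac{|\Delta_1(1)|}{2}\le\eta\tau^4Kd-c\eta\tau^3d\le-\eta\tau^4d=-de^{-860K}.$$

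Since $K=N/(c_0d)$, this is (21). $\square$

**Proof of Lemma 5.** Let $F$ be the empirical distribution of $X_{s+1},\dots,X_{s+M}$, and put

$$\mu=\mathcal L(z,F)-\mathcal L(z',F').$$

A sample of size $n$ from $F$ uses at most $n$ distinct indices. By exchangeability, (8) therefore implies (20). Both hypotheses on $\mu$ in Lemma 7 remain true if $\mu$ is multiplied by a measurable real function $\psi(z)$ with $|\psi|\le1$.

Draw from $F$ a sample whose size is Poisson with mean $N$. For $j\ge1$, let $m_{l,j}$ count the values $x$ with $l(z,x)=l$ which occur exactly $j$ times. Independence of the Poisson multiplicities gives

$$\mathbb E\Big[\prod_{l,j}a_{l,j}^{m_{l,j}}\ \Big|\ z,F\Big]=\prod_xg_{l(z,x)}(NF\{x\}).$$

The conditional probability of a given array $m$ is a Fourier coefficient of this expression, taken over independent uniform phases $a_{l,j}$, $j\ge1$. So its integral against $\psi\,d\mu$ obeys the bound (21), for every $\psi$.

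Restrict to samples of size exactly $N$. This event is independent of $(z,F)$ and has probability at least $1/(e\sqrt N)$. On it, $(z,m)$ is equivalent to the statistic $W$ of the sample.

The integer $N$ has at most $e^{3\sqrt N}$ partitions, so there are at most $(N+1)^se^{3\sqrt N}$ possible arrays. Summing over them gives the bound of Lemma 5 for samples drawn from $F$ and $F'$, uniformly in $M$. The $N$ sampled indices are distinct with probability at least $1-N^2/M$. Letting $M\to\infty$ gives the same bound for $W$ and $W'$. $\square$
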